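# BOUNDING THE EXPECTATION OF A CONVEX FUNCTION WITHOUT CONDITIONAL MEANS

Claude

*Autonomous unpublished manuscript*

> Upper bounds on the expectations of all convex 1-Lipschitz functions on $[0,1]^N$ are to be computed from one set of data: the probabilities of $L$ sets and $m<L$ generalized moments. The distribution has a density bounded above and away from zero. If the sets form a partition, the best worst-case error has order $(L(m+1))^{-1/N}$. Overlapping boxes, with no moments, attain the order $L^{-2/N}$ of conditional means if and only if $N\ge3$. For $N=2$ and fixed $m$, their best error is $(\log L)^{2+o(1)}/L$.

## 1. Introduction: The moment problem with known probabilities

Let $P$ be a distribution on $\Xi=[0,1]^N$, and consider the problem: find a probability measure $Q$ on $\Xi$ such that

$$
\begin{aligned}
&Q(\Xi_l)=P(\Xi_l), && l=1,\dots,L,\\
&\textstyle\int v_i\,dQ=\int v_i\,dP, && i=1,\dots,m,\quad\text{and}\\
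&\textstyle z(v_0)=\int v_0\,dQ\ \text{ is maximized.}
\end{aligned}\tag{1.1}
$$

The $\Xi_l$ are Borel sets and the $v_i$ are $P$-integrable. The supremum $z(v_0)$ is the smallest upper bound on $\int v_0\,dP$ that these data justify.

In stochastic programming $v_0$ is a convex recourse function. The usual schemes partition $\Xi$ and use the conditional mean of every cell, see Kall and Stoyan [8] and Frauendorfer [6]. Birge and Wets [1, §3] gave a linear program that can work with the cell probabilities and a few overall moments, data which are easier to obtain. In their first example the true value is 6.25. Conditional means give the bound 7.53, while probabilities with first and second moments give 8.98 when independence is not used. We ask how far bounds of the second kind can be improved by the best choice of sets and moments.

The recourse function changes with the first-stage decision, so the same data must serve many integrands. Let $\mathscr F$ be the class of convex 1-Lipschitz functions on $\Xi$. The *gap* of the data is

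$$
\Gamma=\sup_{v_0\in\mathscr F}\Big[z(v_0)-\int v_0\,dP\Big].\tag{1.2}
$$

Table 1 gives the smallest possible gap, up to factors that depend only on $N$ and $\kappa$. A *box* is a product of intervals.

**TABLE 1.** *Smallest gap for $0\le m<L$ and a density between $1/\kappa$ and $\kappa$. Here $\Lambda=\log(16L/(m+1))$.*

| Sets $\Xi_l$ | Dimension | Order of the gap |
|---|---|---|
| A partition, cells of any shape | $N\ge1$ | $(L(m+1))^{-1/N}$ |
| Boxes, overlap allowed | $N=1$ | $(L(m+1))^{-1}$ |
| Boxes, overlap allowed | $N=2$ | between $\Lambda^2/(L(\log\Lambda)^{5/2})$ and $\Lambda^2/L$ |
| Boxes, overlap allowed | $N\ge3$ | $L^{-2/N}$ |

On a partition, then, a fixed number of moments leaves the order at $L^{-1/N}$. To reach $L^{-2/N}$ one needs, up to a constant factor, as many moments as cells. Overlap removes this need entirely when $N\ge3$. The plane is the critical case, and its lower bound is our main result. We determine the power of the logarithm there, but leave open the factor $(\log\Lambda)^{5/2}$.

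The closest earlier results belong to approximation theory. The limit $L^{-2/N}$ for $L$ arbitrary moments reflects the $L_1$ widths of convex functions found by Konovalov and Maiorov [9]. Davydov [3] showed that piecewise constants on a convex partition tailored to one smooth function attain the order $L^{-2/(N+1)}$, and in general no better. Davydov and Rabarison [4] overlay several partitions of cubes into thin slabs. At a single scale that device gives $L^{-2/(N+1)}$ for our problem. We repeat it at all scales and allocate the effort as in multilevel methods [7]. In the plane, the discrepancy theorems of Roth [10] and Schmidt [11] give lower bounds with at most one logarithm. We use Roth's system of Haar functions. The second logarithm comes from a determinant argument, which lets us work with rectangles too large to be empty.

Throughout, $c$ and $C$ are positive constants that depend at most on $N$ and may change from line to line. We write $|\cdot|$ for both Euclidean length and Lebesgue measure.

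## 2. Bounds from overlapping boxes

In this section $P$ has a density at most $\kappa$. The idea is to estimate conditional means accurately on large cubes and crudely on small ones.

A *cube of level $j$* is one of the $2^{jN}$ dyadic cubes of side $2^{-j}$. Intervals are closed on the right, and open on the left except at $0$. Fix $0\le j_0\le J$. Suppose we know the probabilities of the cubes of level $J$. Suppose also that for every cube $D$ of level $j\in[j_0,J]$ we know numbers $b_{Di}$ with

$$
\Big|\int_D\xi_i\,dP-b_{Di}\Big|\le\eta_jP(D),\qquad i=1,\dots,N.\tag{2.1}
$$

Let $E$ range over the cubes of level $J$, and $e$ over the vertices of $E$. Consider the following linear program, of the type [1, (3.13)–(3.14)]: find $\lambda_{Ee}\ge0$ such that

$$
\begin{aligned}
&\textstyle\sum_e\lambda_{Ee}=P(E)&&\text{for all }E,\\
&\textstyle\big|\sum_{E\subset D}\sum_e e_i\lambda_{Ee}-b_{Di}\big|\le\eta_jP(D)&&\text{for all }j,\ D,\ i\text{ in (2.1), and}\\
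&\textstyle U=\sum_{E,e}v_0(e)\lambda_{Ee}\ \text{ is maximized.}
\end{aligned}\tag{2.2}
$$

Let $Q$ be any measure that has the same cube probabilities as $P$ and satisfies (2.1). Write each $\xi\in E$ as a convex combination of the vertices of $E$, using the multilinear interpolation weights, and integrate these weights with respect to $Q$. This gives a feasible $\lambda$, and convexity shows that $\int v_0\,dQ\le U$.

To estimate $U$ from above, extend $v_0\in\mathscr F$ to a convex 1-Lipschitz function on $R^N$. For a cube $D$ with center $y$ and side $h$, choose a subgradient $g_D$ at $y$ and put

$$
s_D=\sum_{i=1}^N\big[v_0(y+Nhu^i)-2v_0(y)+v_0(y-Nhu^i)\big],
$$

where the $u^i$ are the coordinate vectors. The convex function $w_D(\xi)=v_0(\xi)-v_0(y)-g_D\cdot(\xi-y)$ is nonnegative, and is at most $s_D$ at the points $y\pm Nhu^i$. Hence

$$
0\le w_D\le s_D\quad\text{on }y+[-h,h]^N.\tag{2.3}
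$$

If $D'\subset D$ is a cube of the next level, then $g_{D'}-g_D$ is a subgradient of $w_D$ at the center of $D'$. A step of length $h/2$ in its direction stays within $y+[-h,h]^N$, so

$$
|g_{D'}-g_D|\le2s_D/h.\tag{2.4}
$$

Along a row of cubes parallel to $u^i$, the $i$th terms of $s_D$ telescope. At most $2N$ first differences remain, each of size at most $Nh$. There are $h^{1-N}$ rows in each direction and $P(D)\le\kappa h^N$. Summing over one level therefore gives

$$
\sum_DP(D)s_D\le2N^3\kappa h^2.\tag{2.5}
$$

Now let $\lambda$ be feasible and set $d_D=\sum_{E\subset D}\sum_e e\,\lambda_{Ee}-\int_D\xi\,dP$. These vectors are additive in $D$, and $|d_D|\le2\sqrt N\eta_jP(D)$ at level $j$. By (2.3),

$$
\sum_{E,e}v_0(e)\lambda_{Ee}-\int v_0\,dP\le\sum_EP(E)s_E+\sum_Eg_E\cdot d_E .
$$

With $\hat D$ the parent of $D$, the last sum equals

$$
\sum_{D\text{ of level }j_0}g_D\cdot d_D+\sum_{j>j_0}\ \sum_{D\text{ of level }j}(g_D-g_{\hat D})\cdot d_D .
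$$

Applying $|g_D|\le1$, (2.4) and (2.5), we obtain the following.

**THEOREM 2.1.** *Suppose $P$ has a density at most $\kappa$ and satisfies (2.1). For every $v_0\in\mathscr F$, the optimal value of (2.2) satisfies*

$$
0\le U-\int v_0\,dP\le C\kappa\Big(\eta_{j_0}+\sum_{j_0<j\le J}2^{-j}\eta_j+4^{-J}\Big).
$$

Exact conditional means correspond to $j_0=J$ and $\eta_J=0$. They give the familiar order $4^{-J}=L^{-2/N}$.

**COROLLARY 2.2.** *For $0\le m<L$ and any density at most $\kappa$, the upper estimates in Table 1 hold with a factor $C\kappa$. They are achieved by (2.2) with at most $CL$ variables and constraints, using sets and moments that do not depend on $P$. The last row uses no moments.*

PROOF. Cut each cube $D$ of level $j$ into $k_j$ equal slabs perpendicular to $u^i$, separately for each $i$, with $k_J=1$. Let $b_{Di}$ be the sum over these slabs of the probability times the $i$th coordinate of the center. Then (2.1) holds with $\eta_j=2^{-j}/k_j$ for every measure with the same slab probabilities.

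If $m\ge N$, let $j_0$ be the largest integer with $N2^{j_0N}\le m$. Use the moments $\xi_i1_D$ at level $j_0$, which makes $\eta_{j_0}=0$. If $m<N$, take $j_0=0$ and no moments. In both cases $2^{j_0N}\ge c(m+1)$. We have used at most $N\sum_{j=j_0}^J2^{jN}k_j$ boxes, and since $z(v_0)\le U$,

$$
\Gamma\le C\kappa\sum_{j=j_0}^J4^{-j}/k_j .
$$

For $L$ below a constant the choice $J=j_0=0$ suffices, so assume $L$ is large.

For a partition, take $J$ maximal with $2^{JN}\le L$, and $k_j=2^{J-j}$. Every slab is a union of cubes of level $J$, so only their probabilities are needed. The gap is at most $C\kappa2^{-j_0-J}$. This proves the first two rows.

For $N=2$, take $k_j=4^{J-j}$ and write $d=J-j_0+1$. Choose $J\ge j_0$ maximal with $2d\,4^J\le L$. Then $d\le C\Lambda$ and $4^{-J}\le Cd/L$, so $\Gamma\le C\kappa d\,4^{-J}\le C\kappa\Lambda^2/L$.

For $N\ge3$, take $j_0=0$, no moments, and $k_j=\lceil2^{5(J-j)/2}\rceil$. Both sums are dominated by geometric series. There are at most $7N2^{JN}$ boxes, and $\Gamma\le C\kappa4^{-J}$. Choose $J$ maximal with $7N2^{JN}\le L$. ∎

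## 3. Partitions

In §§3 and 4, $P$ has a density at least $1/\kappa$ on $\Xi$. We construct perturbations of $P$ that the data cannot detect. The moments are handled by a standard fact of linear programming:

(3.1) *Any $m$ homogeneous linear equations in variables $\theta_D\in[-1,1]$ have a solution in which all but at most $m$ variables equal $\pm1$.*

Any vertex of the solution set has this property.

Suppose the $\Xi_l$ form a partition. Draw $\xi$ uniformly from $\Xi$, and then $\xi'$ uniformly from the cell of $\xi$. Both marginals of the joint law $\pi$ are uniform. With $h=\frac12(4L)^{-1/N}$,

$$
\pi\{\|\xi-\xi'\|_\infty\le h\}\le L(2h)^N=\tfrac14 .
$$

Let $k$ be the least integer with $k^N\ge16(N+1)(m+1)$, and divide $\Xi$ into cubes $D$ of side $1/k$. Fix a smooth $\psi_0:R^N\to[0,1]$ that is supported in $(0,1)^N$ and equals 1 on a set of volume at least $3/4$. Put $\psi_i(y)=y_i\psi_0(y)$ for $i=1,\dots,N$. Let $\psi_{iD}$ be $\psi_i$ after the change of variable that carries $D$ onto the unit cube, and let $\eta=\min(1,kh)$.

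With $\pi$-probability at least $1/2$, we have both $\|\xi-\xi'\|_\infty>h$ and $\psi_{0D}(\xi)=1$, where $D$ is the cube of $\xi$. For each such pair, some $i\in\{0,\dots,N\}$ satisfies

$$
|\psi_{iD}(\xi)-\psi_{iD}(\xi')|\ge\eta/2.\tag{3.2}
$$

Indeed, let $y,y'$ be the rescaled points. If $i=0$ fails, then $\psi_0(y')>1-\eta/2$, and so $y'\in(0,1)^N$. A coordinate with $|y_i-y_i'|\ge\eta$ then gives $|y_i-y_i'\psi_0(y')|\ge\eta/2$.

Mark each cube independently with probability $1/2$. For a given pair, with probability at least $1/4$ the cube of $\xi$ is marked and $\xi'$ lies in no other marked cube. We can therefore fix a marking and an index $i$ so that the disjoint sets

$$
E_D=\{(\xi,\xi'):\ \xi\in D,\ \xi'\text{ lies in no other marked cube, and (3.2) holds}\},\quad D\text{ marked},
$$

have total $\pi$-measure at least $1/(8(N+1))$. Each has measure at most $k^{-N}$. Define signed measures $\sigma_D$ by

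$$
\int f\,d\sigma_D=\int_{E_D}\big(f(\xi)-f(\xi')\big)\operatorname{sgn}\big(\psi_{iD}(\xi)-\psi_{iD}(\xi')\big)\,d\pi .
$$

Each $\sigma_D$ gives mass zero to every cell, and $\sum_D|\sigma_D|$ is at most twice Lebesgue measure. Moreover $\int\psi_{iD}\,d\sigma_D\ge\eta\,\pi(E_D)/2$, while $\int\psi_{iD'}\,d\sigma_D=0$ for every other marked cube $D'$.

Use (3.1) to choose $\sigma=\sum\theta_D\sigma_D$ that annihilates $v_1,\dots,v_m$. Both measures $P\pm\sigma/(2\kappa)$ are feasible in (1.1). For $w=k^{-2}\sum\theta_D\psi_{iD}$,

$$
\int w\,d\sigma\ge\frac{\eta}{2k^2}\sum_D\theta_D^2\,\pi(E_D)\ge\frac{\eta}{2k^2}\Big(\frac1{8(N+1)}-\frac m{k^N}\Big)\ge\frac{c\,\eta}{k^2}.
$$

The first and second derivatives of $w$ are bounded by a constant. So $w$ is the difference of the convex functions $w+C|\xi|^2$ and $C|\xi|^2$, whose Lipschitz constants depend only on $N$. One of these, after scaling, is a $v_0\in\mathscr F$ with $|\int v_0\,d\sigma|\ge c\min(k^{-2},h/k)$. This proves the next theorem.

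**THEOREM 3.1.** *Suppose $P$ has a density at least $1/\kappa$. For every partition into $L\ge1$ Borel cells and any $m\ge0$ moments,*

$$
\Gamma\ge\frac c\kappa\Big((m+1)\max(L,m+1)\Big)^{-1/N}.
$$

**COROLLARY 3.2.** *Under the same assumption on $P$, the lower estimates in the first, second and fourth rows of Table 1 hold.*

PROOF. The first row is the theorem. For $N=1$, the endpoints of $L$ intervals generate a partition into at most $4L+1$ cells, whose probabilities determine those of the intervals. For the last row, take the trivial partition and count the $L$ indicator functions as additional moments. ∎

## 4. Boxes in the plane

Let $N=2$ and $q_t(\xi)=\max(\xi_1+\xi_2-t,0)$. Let $A\subset\Xi$ have at most $M$ points, where $M\ge1$. These will be the corners of the boxes. Denote by $V$ the space of functions

$$
g(\xi)=g_1(\xi_1)+g_2(\xi_2)+\sum_{a\in A}\alpha_a1\{\xi_1\ge a_1,\ \xi_2\ge a_2\},\tag{4.1}
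$$

with $g_1,g_2$ integrable. We show that some $q_t$ has $L_1$ distance at least $c\varphi(M)$ from $V$, where

$$
\varphi(M)=\frac{(\log16M)^2}{M(\log\log16M)^{5/2}}.
$$

We need a determinant argument known from the theory of online leverage scores, see [2], and [12] for integer data.

**LEMMA 4.1.** *Let $z_1,z_2,\dots$ be finitely many integer vectors of dimension at most $M$, with $\sum|z_k|^2\le MX$ and $X\ge1$. For all but at most $258M\log(eX)$ indices $k$, one can write $z_k=\sum_{i<k}\beta_iz_i$ with $\sum\beta_i^2\le1/256$.*

PROOF. Let $B$ be the set of indices $k$ for which $z_k$ is outside the span of its predecessors. Let $r\le M$ be its size. The case $r=0$ is trivial. On the span of all the vectors, let $G_k$ be the sum of $z_iz_i^T$ over $i\in B\cup\{1,\dots,k\}$. Then $\det G_0\ge1$, since it is the Gram determinant of independent integer vectors. By the arithmetic–geometric mean inequality, the final determinant is at most $(MX/r)^r\le(eX)^M$.

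For $k\notin B$ we have $\det G_k=(1+z_k^TG_{k-1}^{-1}z_k)\det G_{k-1}$. The quadratic form is the least value of $\sum\beta_i^2$ among representations of $z_k$ by the vectors occurring in $G_{k-1}$. No such representation uses an index $i>k$, because the largest one would belong to $B$ and yet $z_i$ would depend on its predecessors. So every exceptional index outside $B$ multiplies the determinant by more than $257/256$. The number of exceptions is at most $r+257M\log(eX)$. ∎

*Rectangles.* Let $n\ge300$ be a multiple of 4, to be fixed below, and put $\tau=2^{-n}$. For $3n/4<j\le n$, the *rectangles of level $j$* are the $2^n$ half-open dyadic rectangles of width $\delta=2^{-j}$ and height $H=\tau/\delta$. There are $n/4$ levels, and always $\delta\le H/4$. The *strip* of a rectangle $I\times I'$ is $I\times[0,1]$.

Let $R^0$ be the open lower left quarter of $R$. For $y\in R^0$ put

$$
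B_R(y)=(y_1,y_1+\delta/2]\times(y_2,y_2+H/2]\subset R,
$$

$$
\Delta_Rf(y)=f(y_1+\tfrac\delta2,y_2+\tfrac H2)-f(y_1+\tfrac\delta2,y_2)-f(y_1,y_2+\tfrac H2)+f(y).
$$

Let $\mu_t$ be the measure $d\xi_1$ on the line $\xi_1+\xi_2=t$. For $g$ as in (4.1),

$$
\Delta_Rg(y)=\sum_{a\in A\cap B_R(y)}\alpha_a,\qquad\Delta_Rq_t(y)=\mu_t(B_R(y))\le\delta/2.\tag{4.2}
$$

*Most rectangles are redundant.* Call $R$ *light* if it contains at most $n$ points of $A$. Over all levels, at most $M/4$ rectangles are not light. For light $R$, divide $R^0$ into $T\times T$ congruent tiles, where $T=2n^2$. A tile is *clean* if $A\cap B_R(y)$ is constant on its interior. Each point of $A\cap R$ spoils at most one row and one column of tiles. Hence at most a fraction $1/n$ of the tiles are not clean.

Let $z_R(a)$ be the number of clean tiles on which $a\in B_R(y)$. This integer is at most $T^2$ and vanishes unless $a\in R$. Therefore $\sum_R|z_R|^2\le M(n/4)T^4=4n^9M$.

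List the light rectangles by decreasing level, so that the thinnest come first. Call a light $R$ *redundant* if

$$
z_R=\sum_{R'\text{ before }R}\beta_{R'}z_{R'}\quad\text{with}\quad\sum\beta_{R'}^2\le1/256.\tag{4.3}
$$

Each earlier rectangle is either contained in the strip of $R$ or disjoint from it. Deleting the terms of the second kind preserves (4.3), as one sees by considering separately the points of $A$ inside and outside the strip. We assume they have been deleted.

By Lemma 4.1, at most $C_1M\log n$ rectangles fail to be redundant, with $C_1\ge1$ an absolute constant. Let $n$ be the least multiple of 4 such that $n\ge300$ and $n2^n/8\ge C_1M\log n$. Then at least $n2^n/8$ rectangles are redundant, and

$$
\tau\ge\frac{c\,n}{M\log n},\qquad c\log16M\le n\le C\log16M.\tag{4.4}
$$

*Choice of $t$.* Say that $t$ *cuts* a rectangle with center $(r_1,r_2)$ if $|t-r_1-r_2|\le H/8$. In that case $|t-\xi_1-r_2|\le H/4$ throughout the strip. So the line meets no other rectangle of that level in the strip. Moreover, for each $\xi_1$ in question, $t-\xi_1$ lies in $(y_2,y_2+H/2]$ for at least half of the values of $y_2$. By (4.2),

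$$
\text{the mean of }\Delta_Rq_t\text{ over }R^0\text{ is at least }\delta/4.\tag{4.5}
$$

Let $W(t)$ be the sum of the widths of the redundant rectangles cut by $t$. Each redundant rectangle contributes $\tau/4$ to $\int_0^2W(t)\,dt$. We can therefore fix $t\in[0,2]$ with

$$
W(t)\ge n/64.\tag{4.6}
$$

Take any $g\in V$, and put $\rho=q_t-g$ and $\varepsilon=\int_\Xi|\rho|$. It remains to bound $W(t)$ in terms of $\varepsilon$. The rectangles counted in $W(t)$ have distinct strips.

*Removal of very large errors.* Let $Y=T^2n^2$. For a strip $S$ of width $\delta$ let $\Omega_S=\{\xi\in S:|\rho(\xi)|>Y\delta\}$. Call $S$ *tame* if $|\Omega_S|\le\tau/(4T^2n)$, which is $1/n$ times the area of a tile. At one level, $\sum_S|\Omega_S|\le\varepsilon/(Y\delta)$. So the strips of that level that are not tame have total width at most $4\varepsilon/(n\tau)$. Over all levels they contribute at most $\varepsilon/\tau$ to $W(t)$.

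Now let $R$ be redundant and cut by $t$, with a tame strip $S$ of width $\delta$. For every light $R'\subset S$, including $R$, define a weight $w$ on $R'^0$ as follows. Set $w(y)=0$ if the tile of $y$ is not clean, or if a corner of $B_{R'}(y)$ lies in $\Omega_S$. On the rest of each clean tile, let $w$ be the constant that gives $w$ mean 1 on that tile.

The four corners lie in different quarters of $R'$, so the second condition removes a set of measure at most $|\Omega_S|$. Consequently $0\le w\le2$, and the mean of $(w-1)^2$ is at most $1/n+1/(n-1)\le3/n$. Define

$$
\ell_{R'}(f)=\frac4\tau\int_{R'^0}w\,\Delta_{R'}f,\qquad\|\ell(f)\|^2=\sum_{\text{light }R'\subset S}\ell_{R'}(f)^2 .
$$

These functionals ignore the values of $f$ on $\Omega_S$. Although the weights depend on $g$, (4.2) gives $\ell_{R'}(g)=T^{-2}\sum_a\alpha_az_{R'}(a)$. Hence (4.3) implies

$$
\ell_R(g)=\sum\beta_{R'}\ell_{R'}(g).\tag{4.7}
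$$

The function $q_t$ violates this identity. By (4.2) and (4.5),

$$
\ell_R(q_t)\ge\delta/4-(\delta/2)\sqrt{3/n}\ge\delta/5 .
$$

The other rectangles of width $\delta$ in $S$ have $\ell_{R'}(q_t)=0$. Those of width $\delta'<\delta$ have $0\le\ell_{R'}(q_t)\le\min(\delta',2\mu_t(R'))$. Their squares sum to at most $2\delta'\delta$ at one level, and to at most $2\delta^2$ over all levels. Thus $|\sum\beta_{R'}\ell_{R'}(q_t)|\le\sqrt2\,\delta/16<\delta/10$. Subtracting (4.7) gives $\ell_R(\rho)-\sum\beta_{R'}\ell_{R'}(\rho)\ge\delta/10$, and so $\|\ell(\rho)\|\ge\delta/11$.

On $S$ put $\rho'=\rho\,1\{|\rho|\le\delta\}$ and $\rho''=\rho\,1\{\delta<|\rho|\le Y\delta\}$. Since $\ell(\rho)=\ell(\rho')+\ell(\rho'')$,

$$
\|\ell(\rho')\|\ge\delta/22\qquad\text{or}\qquad\|\ell(\rho'')\|\ge\delta/22.\tag{4.8}
$$

*Small errors.* If $w$ is replaced by 1, then $\ell_{R'}(f)$ becomes $(4/\tau)\int fh_{R'}$, where $h_{R'}$ is the product Haar function of $R'$, with values $\pm1$. These functions are orthogonal, each with squared norm $\tau$. By Bessel's inequality the corresponding sum of squares is at most $(16/\tau)\int_Sf^2$. By the Cauchy–Schwarz inequality, the square of the term due to $w-1$ is at most $(3/n)(16/\tau)\int_{R'}f^2$. There are at most $n/4$ levels, so

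$$
\|\ell(f)\|^2\le\frac{56}\tau\int_Sf^2 .
$$

The first case of (4.8) therefore gives $\delta\le(C/\tau)\int_S\delta^{-1}\rho^2\,1\{|\rho|\le\delta\}$. At every point, the sum of $\rho^2/\delta$ over dyadic $\delta\ge|\rho|$ is at most $2|\rho|$. So all strips in the first case together contribute at most $C\varepsilon/\tau$ to $W(t)$.

*Intermediate errors.* Let $\nu(\xi,\xi')\le n$ be the number of rectangles that contain both points. Since $|\ell_{R'}(f)|\le(8/\tau)\int_{R'}|f|$,

$$
\|\ell(\rho'')\|^2\le\frac{64}{\tau^2}\int_S\int_S|\rho''(\xi)|\,|\rho''(\xi')|\,\nu(\xi,\xi')\,d\xi'\,d\xi .
$$

Let $s=\lceil\log_2(Yn^3)\rceil\le C\log n$. If $\nu(\xi,\xi')>s$, then $\xi'$ lies in two rectangles containing $\xi$ whose levels differ by at least $s$. Their intersection has area at most $\tau2^{-s}$. For fixed $\xi$, such $\xi'$ therefore fill an area at most $n^2\tau2^{-s}$. With $b=\int_S|\rho''|$, the bound $|\rho''|\le Y\delta$ yields

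$$
\|\ell(\rho'')\|^2\le\frac{64}{\tau^2}\big(sb^2+b\,Y\delta\,n^3\tau2^{-s}\big)\le64\Big(\frac{sb^2}{\tau^2}+\frac{b\delta}\tau\Big).
$$

The second case of (4.8) thus gives $\delta\le C\sqrt s\,b/\tau$. At any point, the condition $\delta<|\rho|\le Y\delta$ holds for at most $s$ levels. So all strips in the second case contribute at most $Cs^{3/2}\varepsilon/\tau$ to $W(t)$.

Adding the three contributions gives $W(t)\le Cs^{3/2}\varepsilon/\tau$. By (4.6) and (4.4),

$$
\varepsilon\ge\frac{c\,n\tau}{(\log n)^{3/2}}\ge\frac{c\,n^2}{M(\log n)^{5/2}}\ge c\,\varphi(M).
$$

The number $t$ was chosen before $g$, so this bounds the distance from $q_t$ to $V$. The Hahn–Banach theorem in $L_1$ now gives the result.

**THEOREM 4.2.** *For every set $A\subset[0,1]^2$ of at most $M$ points, $M\ge1$, there are $t\in[0,2]$ and a measurable function $\sigma$ with $|\sigma|\le1$ such that*

$$
\int g\sigma=0\ \text{ for all }g\text{ of the form (4.1)},\qquad\int q_t\sigma\ge c\,\varphi(M).
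$$

**COROLLARY 4.3.** *Let $N=2$ and $0\le m<L$, and suppose $P$ has a density at least $1/\kappa$. For any $L$ boxes and any $m$ moments,*

$$
\Gamma\ge\frac c\kappa\cdot\frac{\Lambda^2}{L(\log\Lambda)^{5/2}}.
$$

PROOF. Let $k$ be the least integer with $k^2\ge4(m+1)$. Divide $\Xi$ into squares $D$ of side $1/k$, and let $D'$ be the concentric square of half that side. At least $k^2/2$ of the $D'$ contain at most $M=2L/(m+1)$ corners of boxes. Keep only these squares.

Almost everywhere, the indicator of a box is a signed sum of the indicators of four quadrants. On $D'$, a quadrant whose corner is outside $D'$ depends on at most one coordinate. Theorem 4.2, rescaled, therefore gives a function $\sigma_D$ supported on $D'$, with $|\sigma_D|\le1$, that annihilates all the boxes and all functions of one coordinate. It also gives a line $\xi_1+\xi_2=t_D$ meeting $D'$ with

$$
\int q_{t_D}\sigma_D\ge ck^{-3}\varphi(M).
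$$

By (3.1), some $\sigma=\sum\theta_D\sigma_D$ annihilates the moments and has $|\theta_D|=1$ for at least $k^2/4$ squares. After a change of sign, $\theta_D=1$ for at least $k^2/8$ squares. The measure $dQ=dP+\kappa^{-1}\sigma\,d\xi$ is feasible in (1.1).

Let $\chi_D$ be a rescaled copy of a fixed smooth cutoff, equal to 1 on $D'$ and supported inside $D$. The function

$$
f=k^{-1}\sum_{\theta_D=1}\chi_D(\xi)\,(\xi_1+\xi_2-t_D)
$$

has first and second derivatives bounded by a constant. Hence $v=\max(f+C|\xi|^2,\,C|\xi|^2)$ is convex for large $C$, and its Lipschitz constant is bounded. Since $\sigma$ annihilates $|\xi|^2$,

$$
\int v\sigma=k^{-1}\sum_{\theta_D=1}\int q_{t_D}\sigma_D\ge ck^{-2}\varphi(M).
$$

As $k^2\le16(m+1)$, this is the stated bound. ∎

Some restriction on the shape of the sets is needed when $N\le2$. In §2, take $j_0=0$ and $k_j=8^{J-j}$, and number the slabs in binary. Then $b_{Di}$ is determined by $P(D)$ and the probabilities of $3(J-j)$ unions of slabs, one for each digit. These disconnected sets give the order $L^{-2/N}$ in every dimension. We do not know whether arbitrary convex sets can do so in the plane.

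## 5. Applications in stochastic programming

Consider the problem

$$
\inf_{x\in K}\ f_0(x)+\int_\Xi f(x,\xi)\,P(d\xi),\tag{5.1}
$$

where $f(x,\cdot)\in\mathscr F$ for every $x$ and $P$ has a density at most $\kappa$. Replace the integral by the value of (2.2). The constraints of (2.2) do not involve $x$, so the data are computed once. The probability of each box is a signed sum of at most $2^N$ values of the distribution function. By Corollary 2.2, for $N\ge3$ a total of $L$ such values gives an upper bound on (5.1) with error at most $C\kappa L^{-2/N}$.

In the plane, the logarithmic loss already occurs with simple recourse and one first-stage variable. Suppose a stock $x$ is bought at unit price $\gamma$ to cover two pooled demands, with optimal cost

$$
Z(\gamma,P)=\min_{0\le x\le2}\ \gamma x+\int\max(\xi_1+\xi_2-x,0)\,P(d\xi).
$$

**COROLLARY 5.1.** *Suppose $P$ has a density at least $1/\kappa$ on $[0,1]^2$. For any $L$ boxes there are a price $\gamma\in[0,1]$ and a distribution $Q$, with the same box probabilities, marginal distributions and covariance matrix as $P$, such that*

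$$
Z(\gamma,Q)-Z(\gamma,P)\ge c\,\varphi(L)/\kappa .
$$

PROOF. Apply Theorem 4.2 with $M=4L$ to the squares $[0,\frac12]^2$ and $[\frac12,1]^2$, as in the preceding proof. This gives $\sigma_1,\sigma_2$ and $t_1\le1\le t_2$. Each $q_{t_i}$ is affine on the other square, so the other $\sigma$ annihilates it.

By (3.1), some $\sigma=\theta_1\sigma_1+\theta_2\sigma_2$ annihilates $\xi_1\xi_2$ and, after a change of sign, has $\theta_i=1$ for some $i$. Put $t=t_i$ and $dQ=dP+\kappa^{-1}\sigma\,d\xi$. Then $Q$ has the required data, and $\int q_t\,d(Q-P)\ge c\varphi(L)/\kappa$.

The function $x\mapsto\int q_x\,dQ$ is convex with slopes in $[-1,0]$. Let $-\gamma$ be a subgradient at $t$. Then $Z(\gamma,Q)=\gamma t+\int q_t\,dQ$, whereas $Z(\gamma,P)\le\gamma t+\int q_t\,dP$. ∎

If the density is also at most $\kappa$, conditional means on a grid of $L$ squares bound $Z(\gamma,P)$ to within $C\kappa/L$ at every price. No choice of $L$ box probabilities matches this order, even when both marginals and all second moments are known.
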